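\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\rpe}{\mathfrak{R}}
\newcommand{\cnt}{\overleftarrow{\#}}
\newcommand{\sep}{\mathord{\triangleright}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ph}[1]{\textsf{#1}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\ff}{ff}
\DeclareMathOperator{\Reg}{Reg}

\title{Softmax Transformers are Turing-Complete by Rereading}
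\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax Chain-of-Thought (CoT) transformers with a fixed relative positional
encoding recognize every recursively enumerable language, and so does the CoT
extension of Counting RASP (C-RASP) with the same encoding. Jiang, Hahn, Zetzsche
and Lin proved this by encoding words as numbers, simulating counter machines,
and compiling C-RASP into transformers. We give a short, self-contained proof
that needs none of these three steps. Our positional encoding points to the
positions $1;\ 1,2;\ 1,2,3;\ \dots$ in turn, and we show that a finite-state
machine which rereads its own text in this order can simulate a Turing machine.
The resulting transformer is explicit: it has one layer, one head, parameters in
$\{0,1\}$, and no threshold units. The guarantee of length generalization is
retained. If the pointer restarts less often, the same transformer simulates the
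Turing machine with polynomial overhead.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A transformer with Chain-of-Thought (CoT) computes by appending tokens to a text
that it can never edit. With hard attention, this is enough to simulate any
Turing machine \citep{perez,merrill}. \citet{jiang} obtained the same conclusion
for softmax attention. Their main theorem (Theorem~4.3 there) states that every
recursively enumerable language, over any alphabet, is recognized by a CoT
program in the counting language C-RASP with a Relative Positional Encoding
(RPE), and by a softmax CoT transformer with that RPE. One RPE serves all
languages, and the languages are learnable with length generalization in the
sense of \citet{huang}. We ask \emph{how much machinery this theorem requires.}

\paragraph{Does the proof have to count?}
The original proof has three parts. First, words are encoded as vectors of
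numbers. The CoT searches for an encoding of its input, using an RPE defined
from the binary expansions of positions. Second, a counter machine is run on
this encoding, which relies on the universality of counter machines
\citep{minsky}. Third, the resulting C-RASP program, which compares and nests
unbounded counts, is compiled into a transformer with threshold units, by
extending a theorem of \citet{huang}. We know of no other proof of the theorem.
The later universality results discussed in Section~\ref{sec:conc} concern
different models.

\paragraph{Contributions.}
We prove the theorem without any of these parts. Our RPE singles out one position
at each step, in the order
\[
  1;\quad 1,2;\quad 1,2,3;\quad 1,2,3,4;\quad\dots
\]
So the text is read again and again from its beginning. The proof consists of two
observations about finite-state machines that read their own text in this order.

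The first is that one softmax head simulates such a machine exactly. The position
singled out by the RPE receives more than half of the attention, so the argmax
that selects the next token recovers its symbol. No error analysis is needed.

The second is that such a machine can simulate a Turing machine. On every other
pass over the text, it uses the input to write the Turing machine's tape at time
$1$, for as long as the pass lasts. On the remaining passes, it advances
\emph{every} tape that it reads by one step. It never has to find the latest
configuration or locate the head. Everything it writes is correct, and every cell
of the computation is written eventually.

The only fact about Turing machines that we use is that the next content of a
cell depends on that cell and its two neighbours. As a by-product, letting the
passes grow faster gives polynomial overhead (Corollary~\ref{cor:poly}), whereas
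the search in the original construction extends an input of length $n$ to length
at least $2^n$. \citet{jiang} also prove separate results on CoT without
positional encodings, which we neither use nor reprove.

\paragraph{Organization.}
Section~\ref{sec:model} recalls the models. Sections~\ref{sec:reread}
and~\ref{sec:general} prove the two observations, and with them the theorem.
Section~\ref{sec:conc} discusses related work. The appendices contain the short
arguments for learnability and for the polynomial bound.

\section{Models for CoT Transformers}
\label{sec:model}

We work in the models of \citet{jiang}. As there, inputs are nonempty words over
a finite alphabet $\Sigma$. (To admit the empty word through a start symbol
$\vdash$, apply our results to the language ${\vdash}L$ over
$\Sigma\cup\{\vdash\}$.) An \emph{RPE} is a relation $\rpe\subseteq\N\times\N$.
In a pair $(i,j)$, we always write the attended position first and the attending
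position second.

\subsection{Transformers and C-RASP}

\paragraph{Softmax Transformers.}
A softmax attention transformer with RPE $\rpe$, or SMAT[$\rpe$], embeds the
tokens of a string of length $N$ as vectors $\bv_1,\dots,\bv_N$ and applies a
sequence of layers. A layer with one head replaces $\bv_j$ by
\begin{equation}\label{eq:layer}
  \bv_j+\ff\Big(\sum_{i\le j}\alpha_i\bv_i\Big),
  \qquad
  (\alpha_i)_{i\le j}=\mathrm{softmax}\Big(\log N\cdot
  \big(\bv_i^{T}\mathbf{K}^{T}\mathbf{Q}\bv_j
  +\lambda\,\mathbf{1}[(i,j)\in\rpe]\big)\Big)_{i\le j}.
\end{equation}
Here $\ff$ is a feedforward network with one hidden layer of ReLU or Heaviside
units. A linear map applied to the final vector at position $N$ gives a score to
each token, and the token of highest score is predicted.

\paragraph{C-RASP.}
Formulas of C-RASP[$\rpe$] \citep{yang,jiang} are evaluated at a position $j$ of
a string. The atom $Q_a$ says that position $j$ carries $a$. The term
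$\cnt[\varphi]$ counts the positions $i\le j$ that satisfy $\varphi$, and
$\cnt_\rpe[\varphi]$ counts those among them with $(i,j)\in\rpe$. Formulas are
Boolean combinations of atoms and of comparisons between sums of such terms and
constants.

\subsection{Extensions with Chain-of-Thought}

Fix a finite set $\Gamma$ of CoT tokens and a set $\Gamma_F\subseteq\Gamma$ of
accepting tokens. A \emph{CoT C-RASP}[$\rpe$] is a finite list of rules
$O_\tau\leftarrow\varphi$ with $\tau\in\Gamma$. It predicts the token $\tau$ of
the first rule whose formula holds at the last position. A \emph{CoT
SMAT}[$\rpe$] is an SMAT[$\rpe$] over $\Sigma\cup\Gamma$. On input $w$, either
model repeatedly appends its prediction to the string. It stops and
\emph{accepts} $w$ when it appends a token of $\Gamma_F$. The finite or infinite
sequence $F(w)$ of appended tokens is its \emph{CoT} on $w$. The programs and
transformers that we construct always predict a token of $\Gamma$, so their CoTs
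are infinite unless they accept.

\subsection{Learnability with CoT}

Let $\Theta[\rpe]$ be the class of SMAT[$\rpe$]s with finite-precision parameters
and $\lambda=1$. Let $\Reg$ be the regularizer of \citet[Definition~5]{huang},
which we recall in Appendix~\ref{app:learn}.

\begin{definition}[{\citealp[Definition~2.2]{jiang}}]\label{def:learn}
Given a CoT $F$, let $U_i$ be the set of $T\in\Theta[\rpe]$ that generate the
first $i-|w|$ tokens of $F(w)$ (all of them, if there are fewer) on each $w$ with
$|w|\le i$. A language $L$ is \emph{length-generalizably learnable with RPE
$\rpe$} if it is accepted by a CoT $F$ with the following property: whenever
$T_i\in U_i$ and $\Reg(T_i)\le 1/i+\inf_{T\in U_i}\Reg(T)$ for all $i$, all but
finitely many $T_i$ accept exactly $L$.
\end{definition}

\begin{proposition}\label{prop:learn}
If $T\in\Theta[\rpe]$ always predicts a token of $\Gamma$, then the language it
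accepts with CoT is length-generalizably learnable with RPE $\rpe$.
\end{proposition}

This is the finiteness argument of \citet{huang}. To keep the paper
self-contained, we give it in Appendix~\ref{app:learn}.

\section{The Case of Rereaders}
\label{sec:reread}

In this section, we fix the RPE and show that both CoT models simulate
finite-state machines that follow it.

\paragraph{The relative positional encoding.}
Fix positive integers $\ell_1<\ell_2<\cdots$. Any choice works, and the reader
may take $\ell_k=k$. Define the \emph{pointer} $p$ and the RPE $\rpe$ by
\[
  p(1),p(2),p(3),\ldots\;=\;1,\dots,\ell_1,\;\;1,\dots,\ell_2,\;\;1,\dots,\ell_3,\;\;\dots
  \qquad\text{and}\qquad
  \rpe=\{(p(j),j): j\ge1\}.
\]
We call each block $1,\dots,\ell_k$ a \emph{sweep}. Note that $p(j)\le j$, and
that $\rpe$ depends on neither the language nor the alphabet.

\paragraph{Rereaders.}
A \emph{rereader} is a Mealy machine that reads at the pointer and writes at the
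end of the text. It has a finite set $P$ of states, an initial state
$s_{\mathrm{in}}$, a finite alphabet $A$ disjoint from $\Sigma$, a set
$A_F\subseteq A$ of accepting symbols, and a transition function
$\delta\colon P\times(\Sigma\cup A)\to P\times A$. It extends an input
$w=x_1\cdots x_n$ to an infinite word $x_1x_2\cdots$ by
\[
  s_n=s_{\mathrm{in}},\qquad (s_{j+1},x_{j+1})=\delta(s_j,x_{p(j)})\quad\text{for } j\ge n.
\]
It \emph{accepts} $w$ if it ever writes a symbol of $A_F$. Since it starts at
time $j=n$, it may start in the middle of a sweep.

\begin{proposition}\label{prop:compile}
The language of a rereader is accepted by a CoT C-RASP[$\rpe$]. It is also
accepted by a CoT SMAT[$\rpe$] with one layer, one head, $\lambda=1$, parameters
in $\{0,1\}$, and no Heaviside units. Both always predict a token of $\Gamma$.
\end{proposition}

\begin{proof}
Let $B=\Sigma\cup A$. The CoT tokens are the transitions, $\Gamma=P\times B$.
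Every token $\tau$ determines a state and a symbol:
\[
  (\st(\tau),\sym(\tau))=\delta(\tau)\ \text{ for }\tau\in\Gamma,
  \qquad
  (\st(\tau),\sym(\tau))=(s_{\mathrm{in}},\tau)\ \text{ for }\tau\in\Sigma.
\]
Let $\Gamma_F=\{\tau\in\Gamma:\sym(\tau)\in A_F\}$. Starting from
$\tau_1\cdots\tau_n=w$, put
\begin{equation}\label{eq:next}
  \tau_{j+1}=\big(\st(\tau_j),\,\sym(\tau_{p(j)})\big)\qquad\text{for } j\ge n.
\end{equation}
By induction, $\sym(\tau_j)=x_j$ for all $j$ and $\st(\tau_j)=s_j$ for $j\ge n$.
So a token of $\Gamma_F$ appears if and only if the rereader accepts $w$. It
remains to compute \eqref{eq:next} in each model.

\medskip\noindent\textbf{The C-RASP.}
For all $\tau,\tau'\in\Sigma\cup\Gamma$, take the rule
\[
  O_{(\st(\tau),\,\sym(\tau'))}\leftarrow Q_\tau\wedge\cnt_\rpe[Q_{\tau'}]=1.
\]
At position $j$, exactly one rule applies: the one with $\tau=\tau_j$ and
$\tau'=\tau_{p(j)}$.

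\medskip\noindent\textbf{The transformer.}
Vectors have three blocks, indexed by $P$, $B$ and $B$. Embed $\tau$ as
$(\be_{\st(\tau)},\be_{\sym(\tau)},\mathbf 0)$, where $\be$ denotes a standard
basis vector. Take $\mathbf K=\mathbf Q=0$, $\lambda=1$, and
$\ff(\bz_1,\bz_2,\bz_3)=(\mathbf 0,\mathbf 0,\mathrm{ReLU}(\bz_2))$. On
$\tau_1\cdots\tau_j$, the last position gives unnormalized weight $e^{\log j}=j$
to position $p(j)$, and weight $1$ to each of the other $j-1$ positions. Hence
\[
  \alpha_{p(j)}=\frac{j}{2j-1}>\frac12 .
\]
The layer outputs $(\be_{\st(\tau_j)},\be_{\sym(\tau_j)},\bz)$, where
$\bz=\sum_i\alpha_i\be_{\sym(\tau_i)}$ is a probability vector with more than
half of its mass on $\sym(\tau_{p(j)})$. Let the score of $(s,b)\in\Gamma$ be
entry $s$ of the first block plus entry $b$ of the third block, and let letters
of $\Sigma$ have score $0$. The two summands have unique, positive maxima at
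$s=\st(\tau_j)$ and at $b=\sym(\tau_{p(j)})$. So the predicted token is
\eqref{eq:next}.
\end{proof}

\section{General Case}
\label{sec:general}

We can now prove the theorem of \citet{jiang}, with the RPE $\rpe$ of
Section~\ref{sec:reread}.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be any finite alphabet and let $L\subseteq\Sigma^+$ be recursively
enumerable. Then $L$ is accepted by a CoT C-RASP[$\rpe$] and by a CoT
SMAT[$\rpe$] with one layer and one head. Moreover, $L$ is length-generalizably
learnable with RPE $\rpe$.
\end{theorem}

By Propositions~\ref{prop:compile} and~\ref{prop:learn}, it suffices to show the
following.

\begin{proposition}\label{prop:universal}
Every recursively enumerable $L\subseteq\Sigma^+$ is the language of a rereader.
\end{proposition}

Let $M$ be a deterministic Turing machine that accepts $L$, with initial state
$q_0$, blank symbol $\Box$, and one tape that is infinite to the right. A left
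move on the first cell leaves the head in place, and a halted machine keeps its
configuration forever.

\paragraph{Rows.}
A \emph{cell} is a pair $(a,q)$, where $a$ is a tape symbol and $q$ is the state
of $M$ if the head is on this cell, and ``$-$'' otherwise. Let $A$ consist of the
cells and a separator $\sep$, and let $A_F$ consist of the cells with an
accepting state. For an input $w=w_1\cdots w_n$, the \emph{row} $C_t$ is the
infinite word formed by $\sep$ and the cells of $M$ at time $t$. Thus
\[
  C_0=\sep\,(w_1,q_0)\,(w_2,-)\cdots(w_n,-)\,(\Box,-)\,(\Box,-)\cdots .
\]
We write $C_t[m]$ for the prefix of $C_t$ of length $m$.

In one step, $M$ rewrites only the scanned cell and moves by at most one cell. So
there is a function $g\colon A^3\to A$, depending only on $M$, such that whenever
$b,c,d$ are consecutive symbols of $C_t$, the symbol of $C_{t+1}$ in the place of
$c$ is $g(b,c,d)$. In such a triple, neither $c$ nor $d$ is $\sep$. We are
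therefore free to require
\begin{equation}\label{eq:wall}
  g(b,c,d)=\sep\qquad\text{if $c=\sep$ or $d=\sep$.}
\end{equation}

\paragraph{Advancing rows.}
The rereader keeps a \emph{buffer} $(b,c)\in A^2$. To \emph{feed} a symbol
$d\in A$ means to write $g(b,c,d)$ and to change the buffer to $(c,d)$. Let
$G(v)$ be the word that is written when the symbols of $v\in A^*$ are fed in
order, starting from the buffer $(\sep,\sep)$.

\begin{lemma}\label{lem:G}
\textup{(a)} If $v$ begins with $\sep$, then feeding $v$ writes $G(v)$, whatever
the buffer holds. In particular, $G(uv)=G(u)G(v)$ for all $u\in A^*$.

\noindent\textup{(b)} If $C_t=\sep c_1c_2\cdots$ and $m\ge0$, then
$G(c_1\cdots c_m)=C_{t+1}[m]$ and $G(C_t[m+1])=\sep\,C_{t+1}[m]$.
\end{lemma}

\begin{proof}
(a) The initial buffer can affect only the first two symbols written, and these
are $\sep$ by \eqref{eq:wall}.

(b) Feeding $c_1c_2\cdots$ writes $g(\sep,\sep,c_1)=\sep$, followed by
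$g(\sep,c_1,c_2),\,g(c_1,c_2,c_3),\dots$, which are the cells of $C_{t+1}$.
Feeding $\sep$ beforehand writes one more $\sep$ and leaves the buffer at
$(\sep,\sep)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
A state of the rereader consists of the buffer and one of four phases. Initially,
the buffer is $(\sep,\sep)$ and the phase is \ph{skip}. The transitions are as
follows.
\begin{center}
\begin{tabular}{l@{\qquad}ll@{\qquad}ll}
\toprule
Phase & On reading $a\in\Sigma$ & Next & On reading $d\in A$ & Next\\
\midrule
\ph{skip} & feed $\sep$ & \ph{skip} & feed $d$ & \ph{step}\\
\ph{step} & reset the buffer to $(\sep,\sep)$, feed $(a,q_0)$ & \ph{copy} & feed $d$ & \ph{step}\\
\ph{copy} & feed $(a,-)$ & \ph{copy} & feed $(\Box,-)$ & \ph{pad}\\
\ph{pad}  & feed $\sep$ & \ph{skip} & feed $(\Box,-)$ & \ph{pad}\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Two kinds of sweeps.}
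Let $y\in A^\omega$ be the word written on input $w$, so that the whole text is
$wy$. In each sweep, the rereader reads some number $r\ge1$ of letters of $w$ and
then a prefix $u$ of $y$, which is nonempty exactly if the sweep is longer than
$n$. This includes the sweep in which it starts, because $p(n)\le n$.
\begin{itemize}
\item A sweep entered in phase \ph{skip} or \ph{pad} is an \emph{update sweep}.
It feeds $\sep^ru$, so it writes $G(\sep^ru)$ by Lemma~\ref{lem:G}(a). It ends in
phase \ph{step} if it is longer than $n$, and in phase \ph{skip} otherwise.
\item A sweep entered in phase \ph{step} is a \emph{load sweep}. Its predecessor
was longer than $n$, so its own length $\ell$ exceeds $n$ too. It resets the
buffer and feeds the first $\ell$ cells of $C_0$, so it writes $C_1[\ell]$ by
Lemma~\ref{lem:G}(b). It ends in phase \ph{pad}.
\end{itemize}
Hence every sweep is of one of these two kinds, and from the first sweep longer
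than $n$ onwards, they alternate.

\medskip\noindent\textbf{Soundness.}
Call a word \emph{good} if it is a concatenation of zero or more prefixes of
rows. Since $\sep$ is a prefix of a row, Lemma~\ref{lem:G} shows that $G$ maps
good words to good words. We claim that every finite prefix $y'$ of $y$ is good,
by induction on its length. For nonempty $y'$, write $y'=vz$, where $z$ is the
part written in the same sweep as the last symbol of $y'$. Then $v$ is good by
induction. In a load sweep, $z$ is a prefix of $C_1$. In an update sweep,
$z=G(\sep^ru)$ for some $r\ge 1$, where $u$ is the prefix of $y$ read so far in
this sweep; it is shorter than $y'$, hence good. In both cases $z$ is good, which
proves the claim. So every symbol of $y$ occurs in a row, and if the rereader
accepts $w$, then so does $M$.

\medskip\noindent\textbf{Completeness.}
We claim that for every $t\ge1$, each prefix $C_t[m]$ occurs in $y$. For $t=1$,
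this holds because there are arbitrarily long load sweeps. If it holds for $t$,
then for each $m$, the word $y$ has a prefix $u\,C_t[m+1]$. By Lemma~\ref{lem:G},
the output of a sufficiently long update sweep begins with
\[
  G(\sep^r u\,C_t[m+1])=G(\sep^ru)\,\sep\,C_{t+1}[m],
\]
so the claim holds for $t+1$. If $M$ accepts $w$, then some row $C_t$ with
$t\ge1$ contains a symbol of $A_F$. Hence $y$ does too, and the rereader
accepts $w$.
\end{proof}

\begin{example}
Let the sweeps have lengths $1,2,4,8,\dots$ and let $|w|=3$. The rereader starts
at the last step of the sweep of length $2$ and writes $\sep$. It continues as
follows.
\begin{center}
\begin{tabular}{rlll}
\toprule
Length & Kind & Reads & Writes\\
\midrule
$4$  & update & $w\,\sep$ & $\sep^4$\\
$8$  & load   & $w\,\sep^5$ & $C_1[8]$\\
$16$ & update & $w\,\sep^5\,C_1[8]$ & $\sep^9\,C_2[7]$\\
$32$ & load   & $w\,\sep^5\,C_1[8]\,\sep^9\,C_2[7]$ & $C_1[32]$\\
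$64$ & update & $w\,\sep^5\,C_1[8]\,\sep^9\,C_2[7]\,C_1[32]$
              & $\sep^9\,C_2[7]\,\sep^{10}\,C_3[6]\,\sep\,C_2[31]$\\
\bottomrule
\end{tabular}
\end{center}
Each copy of the tape loses one cell whenever it is advanced, but longer copies
keep arriving.
\end{example}

Neither the rereader nor the parameters of the transformer depend on the sweep
lengths. If these grow quickly, an update sweep runs into its own output and
advances the same tape many times. This gives the following bound, which we prove
in Appendix~\ref{app:poly}.

\begin{corollary}\label{cor:poly}
Let $\ell_k=2^{2^k}$. If $M$ accepts a word of length $n$ within $t$ steps, then
the C-RASP and the transformer above accept it within $O((n+t)^5)$ CoT steps.
Consequently, $L\subseteq\Sigma^+$ is in $\mathsf P$ if and only if it is
accepted by a CoT C-RASP[$\rpe$] whose CoT has polynomial length on the words
of $L$.
\end{corollary}

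\section{Concluding remarks}
\label{sec:conc}

\paragraph{Related work.}
The theorem and the models are due to \citet{jiang}, and we follow them in using
transitions as CoT tokens. The construction closest to ours is that of
\citet{liwang}. They keep a machine state in the last token and use one hard
attention head at a fixed offset to turn the CoT into a queue; see also the lag
systems of \citet{schuurmans}. Within one sweep, our pointer is such a fixed
offset. However, their offset is chosen from a space bound, so their positional
encoding has to change with the input length. What we add is the alternation of
load and update sweeps, a form of dovetailing, which lets one pointer serve all
inputs and all space bounds. The local rule $g$ is the classical one behind
computation tableaux \citep{cook}. That scaling logits by $\log N$ lets softmax
concentrate on one position was observed by \citet{chiang}.

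Several recent results establish universality in other models. \citet{kraus}
obtain CoTs of linear length in an extension of C-RASP, using an unbounded
alphabet and annotated inputs. \citet{brosamle} use low-precision softmax
transformers whose depth and width grow with the context length. \citet{lmt} use
a sliding window, and \citet{yin} feed back continuous vectors in place of
tokens.

\paragraph{Future work.}
\citet{jiang} ask for a refinement of their theorem by complexity classes.
Corollary~\ref{cor:poly} provides one for polynomial time, but we have not tried
to optimize the exponent. Like the original RPE, ours is not a function of the
distance $j-i$ alone. It would be interesting to find an equally short proof with
an RPE that is.

\begin{thebibliography}{99}

\bibitem[Br\"osamle and Eckstein(2026)]{brosamle}
Moritz Br\"osamle and Stephan Eckstein.
The expressive power of low precision softmax transformers with (summarized)
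chain-of-thought. In \emph{ICML}, 2026. arXiv:2605.18079.

\bibitem[Chiang and Cholak(2022)]{chiang}
David Chiang and Peter Cholak.
Overcoming a theoretical limitation of self-attention. In \emph{ACL}, 2022.

\bibitem[Cook(1971)]{cook}
Stephen A. Cook.
The complexity of theorem-proving procedures. In \emph{STOC}, 1971.

\bibitem[Huang et~al.(2025)]{huang}
Xinting Huang, Andy Yang, Satwik Bhattamishra, Yash Sarrof, Andreas Krebs, Hattie
Zhou, Preetum Nakkiran, and Michael Hahn.
A formal framework for understanding length generalization in transformers.
In \emph{ICLR}, 2025. arXiv:2410.02140.

\bibitem[Jiang et~al.(2026)]{jiang}
Hongjian Jiang, Michael Hahn, Georg Zetzsche, and Anthony W. Lin.
Softmax transformers are Turing-complete. In \emph{ICLR}, 2026. arXiv:2511.20038.

\bibitem[Kraus et~al.(2026)]{kraus}
Oliver Kraus, Yash Sarrof, Yuekun Yao, Alexander Koller, and Michael Hahn.
Barriers to universal reasoning with transformers (and how to overcome them).
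arXiv:2604.25800, 2026.

\bibitem[Li and Wang(2025)]{liwang}
Qian Li and Yuyi Wang.
Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025.

\bibitem[Li et~al.(2026)]{lmt}
Qian Li, Xinyu Mao, and Shang-Hua Teng.
Rethinking the role of positional encoding: Sliding-window transformers without
PE remain Turing complete. arXiv:2606.01532, 2026.

\bibitem[Merrill and Sabharwal(2024)]{merrill}
William Merrill and Ashish Sabharwal.
The expressive power of transformers with chain of thought. In \emph{ICLR}, 2024.

\bibitem[Minsky(1961)]{minsky}
Marvin L. Minsky.
Recursive unsolvability of Post's problem of ``tag'' and other topics in theory
of Turing machines. \emph{Annals of Mathematics}, 74(3):437--455, 1961.

\bibitem[P\'erez et~al.(2021)]{perez}
Jorge P\'erez, Pablo Barcel\'o, and Javier Marinkovi\'c.
Attention is Turing-complete. \emph{Journal of Machine Learning Research},
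22(75):1--35, 2021.

\bibitem[Schuurmans et~al.(2024)]{schuurmans}
Dale Schuurmans, Hanjun Dai, and Francesco Zanini.
Autoregressive large language models are computationally universal.
arXiv:2410.03170, 2024.

\bibitem[Yang and Chiang(2024)]{yang}
Andy Yang and David Chiang.
Counting like transformers: Compiling temporal counting logic into softmax
transformers. In \emph{COLM}, 2024.

\bibitem[Yin and Gao(2026)]{yin}
Peng Yin and Xiao-Shan Gao.
Turing equivalence and characterizing P with chain of continuous thought softmax
transformers. arXiv:2612.05083, 2026.

\end{thebibliography}

\appendix

\section{Additional material on Section~\ref{sec:model}}
\label{app:learn}

\paragraph{The regularizer.}
Equation~\eqref{eq:layer} is the abbreviated notation of \citet{jiang}. In the
full parametrization of \citet{huang}, each head also has a value matrix
$\mathbf V$, and the feedforward network is applied after the outputs of the
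heads have been added to $\bv_j$. The transformer of
Proposition~\ref{prop:compile} has this form too: take
$\mathbf V(\bz_1,\bz_2,\bz_3)=(\mathbf 0,\mathbf 0,\bz_2)$ and the zero
feedforward network.

In the absence of absolute positional encodings, $\Reg(T)$ is a finite sum of
nonnegative terms. All we use is that it bounds each of the following:
\begin{itemize}
\item the numbers of layers and heads, and the rank of each $\mathbf V$;
\item the precision $\pi$, where all parameters are integer multiples of
$2^{-\pi}$;
\item the spectral norms of each $\mathbf K^T\mathbf Q$, each $\mathbf V$, and
the output matrix;
\item the Frobenius norms of the feedforward matrices, and the Euclidean norms of
the biases and token embeddings.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Let $F$ be the CoT of $T$, and choose $T_i$ as in Definition~\ref{def:learn}.
Since $T\in U_i$ for all $i$, there is an integer $c$ with $\Reg(T_i)\le c$ for
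all $i$.

Transformers over $\Sigma\cup\Gamma$ with $\Reg\le c$ compute only finitely many
prediction functions. Indeed, their embeddings, value matrices and feedforward
matrices have Frobenius norm at most $c^{3/2}$ and entries in $2^{-c}\mathbb Z$,
so they have boundedly many nonzero entries. Hence only boundedly many
coordinates of the activations can ever be nonzero, and only boundedly many
hidden units have a nonzero outgoing weight. Restricted to these coordinates and
units, the computation is determined by boundedly many numbers, where for
attention we record the entries of $\mathbf K^T\mathbf Q$. Each of these numbers
lies in the finite set $2^{-2c}\mathbb Z\cap[-c,c]$.

If one of these finitely many functions fails to generate $F$, then it makes an
error at some finite length, and so it is not computed by any member of $U_i$
once $i$ is large. Thus all but finitely many $T_i$ generate $F(w)$ on every $w$.
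Each $F(w)$ is infinite or ends in $\Gamma_F$, so these $T_i$ accept the same
language as $T$.
\end{proof}

\section{Additional material on Section~\ref{sec:general}}
\label{app:poly}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We may assume $t\ge1$. At time $t$, the head is on one of the first $t+1$ cells,
so $C_t[t+2]$ contains a symbol of $A_F$. Let $m=\max(n+1,2t+1)\ge 3$. Since
$\ell_1=4$ and $\ell_{k+1}=\ell_k^2$, the first sweep of length at least $m$ has
length at most $m^2$. Either this sweep or the next one is a load sweep, of
length $\ell$ with $m\le\ell\le m^4$. It writes $C_1[\ell]$, ending at some
position $h$ of the text. The sweep lengths are distinct powers of two, so
$h\le2\ell$.

The following sweep is an update sweep of length $\ell^2$, and it writes position
$h+i$ when it reads position $i$. By Lemma~\ref{lem:G}, if $C_s[r]$ with $r\ge2$
ends at position $sh\le\ell^2$, then $C_{s+1}[r-1]$ ends at position $(s+1)h$.
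Since $th\le2t\ell\le\ell^2$, induction on $s$ shows that $C_t[\ell-t+1]$ ends at
position $th$. As $\ell-t+1\ge t+2$, an accepting symbol is written by position
$th\le2tm^4=O((n+t)^5)$. In Proposition~\ref{prop:compile}, each symbol costs one
CoT step.

This proves the bound. The ``only if'' direction follows, because every language
in $\mathsf P$ is accepted by a one-tape machine in polynomial time. Conversely,
$p(j)$ is computable in polynomial time, so a fixed C-RASP[$\rpe$] formula can be
evaluated at all positions of a string in polynomial time, by induction on the
formula. To decide $L$, run the CoT for the given polynomial number of steps, and
reject if it has not accepted.
\end{proof}

\end{document}
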